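# Selecting the number of principal components: exact p-values down to the detection threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choi, Taylor and Tibshirani proposed the conditional singular value (CSV) statistic for testing whether a matrix observed in Gaussian noise has rank less than $k$. Their theorem on its uniform distribution assumes a data-dependent condition, which has probability zero unless the signal vanishes. We give an explicit randomized correction that is exactly uniform for every signal of rank less than $k$, and strictly stochastically smaller than uniform for every other signal. The size of the correction is controlled by an observable quantity, with constants free of the dimensions. When the dimensions grow proportionally, the correction vanishes once the first $k-1$ signals are above the phase transition, and the power tends to one once the $k$th is. This threshold is optimal. For an unknown noise level and large dimensions, we construct a second exactly uniform p-value with the same limiting behavior.

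## 1. Introduction

### 1.1 Overview

Every application of principal component analysis requires a decision on how many components to keep. If the data matrix is modelled as a signal $B$ plus Gaussian noise, the decision can be based on tests of
$$H_{0,k}:\ \operatorname{rank}(B)<k .$$
For $k\ge2$ this hypothesis leaves $k-1$ singular values of $B$ free, and the null distributions of the usual statistics depend on them.

Choi, Taylor and Tibshirani (2017) approached the problem through their CSV statistic. Their main theorem (Theorem 2.1 of the arXiv version) says that this statistic is uniform if $B$ vanishes once the leading $k-1$ sample singular directions are projected out on both sides. That condition does not follow from $H_{0,k}$.

We obtain the uniform law under $H_{0,k}$ itself, and show that this does not raise the detection threshold in high dimensions. Throughout, *exact* means that the rejection probability equals the nominal level at every point of the null hypothesis. There are three main results.

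- A corrected CSV p-value is exact and strictly unbiased at every level and in all dimensions (Theorem 2.1).
- In proportional dimensions it is asymptotically equal to the CSV statistic when the first $k-1$ signals are supercritical, and it is consistent down to the optimal threshold. Tied signals are allowed (Theorem 2.2).
- Exactness and both asymptotic conclusions can be achieved without knowing the noise level (Theorem 4.1).

### 1.2 Related work

The CSV test extends the Kac–Rice test of Taylor, Loftus and Tibshirani (2016), which is exact for $k=1$. For $k\ge2$, the methods we know bound or approximate the null distribution. Schott (1984) gives finite-sample bounds for tests of dimensionality. Kritchman and Nadler (2008) use the Tracy–Widom law, and Chen and Fang (2019) use a bootstrap. For the smallest root of a noncentral Wishart matrix, Guggenberger, Kleibergen and Mavroeidis (2019) and Hoekstra and Windmeijer (2026) reduce conservativeness through conditional critical values, with size checked numerically. None of these tests is exact in the sense above.

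Our starting point is an idea of Wijsman (1958), developed by Linnik (1968): a differential operator that annihilates the null likelihoods produces exact tests through integration by parts. Exact or unbiased tests of other singular hypotheses are studied by Miles and Chambaz (2021) for mediation and by McCormack (2025) for multinomial models. The operator we use is due to Sekiguchi; see Okounkov and Olshanski (1997).

Wijsman's method does not by itself guarantee any useful power, because the function it produces must be scaled to fit in $[0,1]$. Our contribution is a construction that needs no such scaling and whose error can be controlled as the dimensions grow.

### 1.3 Organization of the paper

Section 2 reviews the CSV test, defines the correction and states its properties. Section 3 applies it to rank estimation, and Section 4 treats an unknown noise level. Section 5 discusses limitations. Proofs are in the Appendix.

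## 2. An Exact Distribution-Based Method

We observe $Y=B+E\in\mathbb R^{N\times p}$, where $N>p$ and $E$ has independent $N(0,\sigma^2)$ entries. The singular values of $Y$ are $d_1>\dots>d_p$, those of $B$ are $\Lambda_1\ge\dots\ge\Lambda_p$, and $\kappa=\operatorname{rank}(B)$. Until Section 4, $\sigma$ is known. Put
$$x_i=d_i^2/\sigma^2,\qquad x_{p+1}=d_{p+1}=0,\qquad a=(N-p-1)/2 .$$
We write $[k]=\{1,\dots,k\}$ and $\Delta_I(x)=\prod_{i<j,\ i,j\in I}(x_i-x_j)$.

### 2.1 Review of the CSV test

Fix $k$ and let $b=x_{k+1}$. For $z>b$ define
$$w(z)=z^ae^{-z/2}\prod_{j>k}(z-x_j),\qquad f=\frac{w}{\int_b^\infty w},\qquad \bar F(z)=\int_z^\infty f ,$$
and let $S=\bar F(x_k)$. The CSV statistic is
$$\mathbb S_{k,0}=\frac{\int_{x_k}^{x_{k-1}}f(z)\prod_{i<k}(x_i-z)\,dz}{\int_b^{x_{k-1}}f(z)\prod_{i<k}(x_i-z)\,dz}.\tag{2.1}$$

The condition in the theorem of Choi, Taylor and Tibshirani forces $u_k^TBv_k=0$, where $u_k,v_k$ are the $k$th singular vectors of $Y$. The law of $Y$ is equivalent to that of $E$, whose singular vectors are independent and uniform up to sign. Hence the condition has probability zero whenever $B\ne0$.

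### 2.2 The corrected test

The density $f$ is log-concave, since
$$\lambda(z):=-\frac{f'(z)}{f(z)}=\frac12-\frac az-\sum_{j>k}\frac1{z-x_j}$$
is nondecreasing. Let $m$ be its median and let $\ell=1/(2f(m))$, which measures its spread. Both depend only on $x_{k+1},\dots,x_p$. For $k\ge2$, set
$$\tau=800\,k\,\ell\left(\frac1{x_{k-1}-m}+\sum_{i<j\le k}\frac1{x_i-x_j}\right)\tag{2.2}$$
if $x_{k-1}>m$, and $\tau=\infty$ otherwise. Thus $\tau$ is small when the leading singular values are well separated.

For $u,s\in[0,1]$ and $\operatorname{Re}t>0$, let
$$q_t(u,s)=1+2\sum_{j\ge1}e^{-jt}\cos(j\pi u)\cos(j\pi s)=\sum_{j\in\mathbb Z}\sum_\pm\frac{t}{t^2+\pi^2(u\pm s+2j)^2},\tag{2.3}$$
$$g_t(u,s)=\int_0^s\{q_t(u,v)-1\}\,dv,$$
with $q_\infty=1$ and $g_\infty=0$. For real $t$, $q_t(\cdot,s)$ is the density of $s$ plus a Cauchy variable of scale $t/\pi$, reflected into $[0,1]$.

For $I\subset[p]$ define the differential operator
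$$\mathcal D_IG(x)=\Big(\prod_{i\in I}\frac{\partial}{\partial z_i}\Big)\frac{G(x+z)\,\Delta_I(x+z/2)}{\Delta_I(x)}\bigg|_{z=0}.\tag{2.4}$$
For example, $\mathcal D_{\{1,2\}}=\partial_1\partial_2-\frac{1}{2(x_1-x_2)}(\partial_1-\partial_2)$. Finally put
$$G_u(x)=g_{\tau(x)}\big(u,\bar F(x_k)\big)\prod_{i<k}\bar F(x_i),\qquad K(u\mid x)=1+\frac{(-1)^k\,\mathcal D_{[k]}G_u(x)}{f(x_1)\cdots f(x_k)}.\tag{2.5}$$

**Test 2.1 (Corrected CSV test).** Given $Y$, draw $\mathbb T_k$ from the density $K(\cdot\mid x)$ on $[0,1]$. Reject $H_{0,k}$ at level $\alpha$ if $\mathbb T_k\le\alpha$.

**Theorem 2.1.** *Let $N>p\ge k\ge2$. Then $K(\cdot\mid x)$ is a probability density, and*
$$\tfrac12\,q_\tau(u,S)\le K(u\mid x)\le\tfrac32\,q_\tau(u,S).\tag{2.6}$$

*(a) If $\operatorname{rank}(B)<k$, then $\mathbb T_k\sim\mathrm{Unif}(0,1)$, and $\mathbb T_k$ is independent of $(d_{k+1},\dots,d_p)$.*

*(b) If $\operatorname{rank}(B)\ge k$, then $\mathbb P(\mathbb T_k\le\alpha\mid d_{k+1},\dots,d_p)>\alpha$ for every $\alpha\in(0,1)$.*

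*(c) For every $\delta>0$, $\ \mathbb P(|\mathbb T_k-\mathbb S_{k,0}|>\delta\mid Y)\le\tau/\delta$.*

Part (a) makes no assumption on the strength of the signals. By (2.6), $\mathbb T_k$ can be drawn by rejection sampling from the reflected Cauchy law, with acceptance probability $2/3$.

### 2.3 Power in high dimensions

We consider the following regime.

**(R)** $k$ is fixed, $\operatorname{rank}(B)$ is bounded, $N\to\infty$, $p/N\to\gamma\in(0,1)$, and $\Lambda_i/\{\sigma(Np)^{1/4}\}\to\theta_i\in[0,\infty)$ for each $i$.

**Theorem 2.2.** *Assume (R), with $k\ge2$, and let $\epsilon>0$.*

*(a) If $\theta_{k-1}>1$, then $\mathbb T_k-\mathbb S_{k,0}=O_P(N^{-1/6+\epsilon})$. If also $\theta_1>\dots>\theta_k$, the bound improves to $O_P(N^{-2/3+\epsilon})$.*

*(b) If $\theta_k>1$, then $\mathbb T_k\to0$ in probability.*

The threshold in (b) cannot be lowered, even by tests that are allowed to be conservative. To see this, put $k-1$ signals in the upper left $(k-1)\times(k-1)$ block of $B$. In the complementary diagonal block put either zero or a uniformly rotated rank-one matrix with $\theta_k<1$. The two laws of $Y$ are mutually contiguous (Johnstone and Onatski, 2020, case $\mathrm{REG}_0$). So no test of level $\alpha<1$ has power tending to one against all such signals.

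## 3. Rank Estimation

Put $\mathbb T_1=\mathbb S_{1,0}$, which is $S$ for $k=1$ and is uniform when $B=0$. Let
$$\hat\kappa=\min\{k:\mathbb T_k>\alpha\}-1,$$
with $\hat\kappa=p$ if every hypothesis is rejected. Overestimation requires $\mathbb T_{\kappa+1}\le\alpha$. Theorem 2.1(a) therefore gives $\mathbb P(\hat\kappa>\kappa)\le\alpha$ for all $N>p$ and all $B$, with no assumption on the dependence between steps.

Under (R), with $\kappa$ fixed and $\theta_\kappa>1$, the first $\kappa$ p-values tend to zero. This is Theorem 2.2(b), whose proof also covers $\mathbb T_1$. Hence $\mathbb P(\hat\kappa=\kappa)\to1-\alpha$.

## 4. Unknown Noise Level

Theorem 2.1 does not cover the substitution of an estimate for $\sigma$. To regain exactness we condition on $\|Y\|_F$, and balance each derivative in a leading variable by derivatives in the bulk of the spectrum.

Regard $w,f,\bar F,S,\lambda$ as functions of a free point $x_1>\dots>x_p>0$, and let
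$$\rho(x)=\Delta_{[p]}(x)\prod_{j\le p}x_j^ae^{-x_j/2},\qquad \rho_0(x)=\Delta_{[p]\setminus[k]}(x)\prod_{j>k}x_j^ae^{-x_j/2}.$$
With $n=\lfloor p/(2k+2)\rfloor$, take the blocks $J_i=\{2in+1,\dots,(2i+1)n\}$ for $i\in[k]$. Put
$$\xi_j=\partial_j\log\rho_0,\qquad \bar\xi_i=\frac1n\sum_{j\in J_i}\xi_j,\qquad M=\sum_{j,l>k,\ j\ne l}(x_j-x_l)^{-2},$$
$$L=N^{0.35},\qquad \eta=N^{-0.4},\qquad t=1/\log N .$$

Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Let $\chi(x)$ be the product of the values of $\zeta$ at the following numbers:

- (C1) $\eta\,(x_i-x_{i+1})$, for $i<k$;
- (C2) $L\,\lambda(b+L)$;
- (C3) $(x_{(2i-1)n+1}-x_{2in})(\log N)/N$, for $i\le k+1$;
- (C4) $3-M/(N\log^2N)$;
- (C5) $3-(\bar\xi_i/\eta)^2$, for $i\le k$.

For $\mathbf j\in J_1\times\dots\times J_k$ and $A\subset[k]$, let $I(A,\mathbf j)=([k]\setminus A)\cup\{j_i:i\in A\}$. Write $\mathcal D_I^*\Theta=(-1)^{|I|}\Delta_I\,\mathcal D_I(\Theta/\Delta_I)$, and define
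$$\Theta_u=\chi\,\rho\,\frac{g_t(u,S)\prod_{i<k}\bar F(x_i)}{f(x_1)\cdots f(x_k)},\qquad 
\hat K(u\mid x)=1+\frac1{n^k\rho}\sum_{\mathbf j}\sum_{A\subset[k]}(-1)^{|A|}\,\mathcal D^*_{I(A,\mathbf j)}\Theta_u .\tag{4.1}$$

**Test 4.1.** Let $\hat\sigma^2=\|Y\|_F^2/(Np)$ and $\hat x_i=d_i^2/\hat\sigma^2$. Draw $\hat{\mathbb T}_k$ from $\hat K(\cdot\mid\hat x)$, and reject $H_{0,k}$ if $\hat{\mathbb T}_k\le\alpha$.

**Theorem 4.1.** *Fix $k\ge2$ and $\gamma_0>0$. There is $N_0(k,\gamma_0)$ such that, for $N\ge N_0$ and $\gamma_0N\le p<N$, $\hat K(\cdot\mid x)$ is a probability density for every $x$. Moreover:*

*(a) For these $N$ and $p$, every $\sigma>0$ and every $B$ of rank less than $k$, $\ \hat{\mathbb T}_k\sim\mathrm{Unif}(0,1)$.*

*(b) Under (R) with $\theta_{k-1}>1$, $\ \hat{\mathbb T}_k-\mathbb S_{k,0}\to0$ in probability, where $\mathbb S_{k,0}$ uses the true $\sigma$. If $\theta_k>1$, then $\hat{\mathbb T}_k\to0$ in probability.*

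Strict unbiasedness cannot be added to this theorem, even if signals of full rank are excluded.

**Proposition 4.2.** *Let $2\le k<p$. Suppose a test has rejection probability $\alpha$ for all $\sigma>0$ and all $B$ of rank less than $k$. Then for every $\sigma$ its power is at most $\alpha$ at some $B$ of rank $p-1$.*

## 5. Conclusions

The CSV statistic can be corrected to have an exactly uniform distribution over the whole rank hypothesis. In proportional dimensions the correction is asymptotically negligible above the phase transition. The optimal detection threshold is attained whether or not $\sigma$ is known.

Both tests are randomized, and we have not optimized their constants. When $\tau$ is large, as it will often be in moderate dimensions, Test 2.1 is close to pure randomization. The value of $N_0$ given by our proof is very large. We therefore make no claim of a finite-sample power advantage over conservative tests. Practical constants, and ranks that grow with the dimensions, remain open.

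## Appendix

We take $\sigma=1$ unless stated otherwise. By James (1964), $x$ has density proportional to $\rho\,h_B$ on $x_1>\dots>x_p>0$, where
$$h_B(x)=\mathbb E\exp\langle B,U\operatorname{diag}(d)V^T\rangle=\sum_\mu\frac{C_\mu(B^TB/4)\,C_\mu(x)}{|\mu|!\,(N/2)_\mu\,C_\mu(I_p)}.\tag{A.1}$$
Here $U,V$ are independent Haar frames and the $C_\mu$ are zonal polynomials. The coefficient of $C_\mu(x)$ is positive if $\mu$ has at most $\operatorname{rank}(B)$ parts, and zero otherwise.

As a function of $x$, $h_B$ is entire with nonnegative Taylor coefficients. It and its derivatives are $O(e^{C\sqrt{x_1}})$. As a function of $d$, it is symmetric and convex.

### A.1 Lemma 1 and proof

**Lemma 1.** *Let $|I|=k$.*

*(a) $\mathcal D_Ih_B=0$ if $\operatorname{rank}(B)<k$, and $\mathcal D_Ih_B>0$ otherwise.*

*(b) $\mathcal D_I^*$ is the formal adjoint of $\mathcal D_I$ for Lebesgue measure.*

*(c) For real $v$, $\ \mathcal D_I(e^{v\sum_j x_j}h_B)=e^{v\sum_j x_j}\sum_{I'\subset I}v^{k-|I'|}\mathcal D_{I'}h_B$.*

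*Proof.* (a) By symmetry take $I=[k]$. Multilinearity of the Vandermonde determinant gives
$$x_1\cdots x_k\,\mathcal D_I=\Delta_I^{-1}\det\Big[x_i^{k-j}\Big(x_i\partial_i+\frac{k-j}2\Big)\Big]_{i,j\le k}.$$
This is Sekiguchi's operator. By Okounkov and Olshanski (1997, (1.1)),
$$x_1\cdots x_k\,\mathcal D_IC_\nu(x_I)=\prod_{i\le k}\Big(\nu_i+\frac{k-i}2\Big)\,C_\nu(x_I).\tag{A.2}$$
The eigenvalue is zero if $\nu_k=0$ and positive otherwise.

The branching rule (same paper, (6.1)–(6.2)) gives $C_\mu(x)=\sum_{\nu\subset\mu}c_{\mu\nu}C_\nu(x_I)$. The $c_{\mu\nu}$ are polynomials in the remaining variables with nonnegative coefficients. Now apply $\mathcal D_I$ to (A.1) term by term. If $\operatorname{rank}(B)<k$, every term vanishes. Otherwise all terms are nonnegative, and the term $\mu=\nu=(1^k)$ is positive.

(b) For compactly supported smooth $G$, a change of variables gives
$$\int G(x)h(x+z)\Delta_I(x+z/2)\,dx=\int h(x)G(x-z)\Delta_I(x-z/2)\,dx .$$
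Differentiating once in each $z_i$ at zero yields
$$\int\Delta_I\,G\,\mathcal D_Ih=(-1)^k\int\Delta_I\,h\,\mathcal D_IG.\tag{A.3}$$

(c) For a symmetric $k\times k$ matrix $X$, let $\partial_X$ have entries $\frac12(1+\delta_{ij})\,\partial/\partial X_{ij}$. The operator $\det(X)\det(\partial_X)$ multiplies $C_\nu(X)$ by the eigenvalue in (A.2). This is the Cayley identity for power functions (Faraut and Korányi, 1994, Section VII.1), averaged over the orthogonal group.

Hence, on entire symmetric functions, $\mathcal D_I$ agrees with $\det(\partial_X)$ evaluated at $X=\operatorname{diag}(x_I)$. Likewise the principal minor of $\partial_X$ indexed by $I'$ gives $\mathcal D_{I'}$. Conjugation by $e^{v\operatorname{tr}X}$ turns $\det(\partial_X)$ into $\det(\partial_X+vI_k)$. Expanding the latter in principal minors proves (c). ∎

We shall use (A.3) for functions $G$ with three properties. They vanish to infinite order on the boundary of their domain in $x_I$, except on the face $x_k=b$. On that face, $G$ and its derivatives in the other variables of $I$ vanish. Finally, $G$ and its mixed derivatives are bounded by a polynomial times $e^{-\sum x_i/2}$. No boundary terms arise for such $G$, because $\Delta_I\mathcal D_I$ has polynomial coefficients and order one in each variable.

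### A.2 Lemma 2 and proof

**Lemma 2.** *(a) $\min(\bar F,1-\bar F)\le\ell f$.*

*(b) If $L>0$ and $\lambda(b+L)\ge1/L$, then $\bar F(b+L+s)\le e^{-s/L}$ for $s\ge0$. Also $m\le b+2L$ and $\ell\le4L$.*

*(c) Suppose $\omega\ge0$ and $|\omega(z)-1|\le e^{\epsilon|z-m|/\ell}-1$. Then the survival function of $\omega f/\int\omega f$ differs from $\bar F$ by at most $4\epsilon$.*

*Proof.* By log-concavity, $f/\bar F$ is nondecreasing and $f/(1-\bar F)$ is nonincreasing. Both equal $1/\ell$ at $m$. This gives (a). It also gives $f\le1/\ell$, whence $\ell\le2(m-b)$, and it gives $\int_{|z-m|>s}f\le e^{-s/\ell}$.

Part (b) follows because $f/\bar F\ge\lambda\ge1/L$ on $[b+L,\infty)$.

For (c) we may assume $\epsilon\le1/4$. The tail bound gives $\int|\omega-1|f\le\epsilon'$, where $\epsilon'=\epsilon/(1-\epsilon)$. The difference of the survival functions at $y$ equals
$$\frac{\int(\omega(z)-1)\{1_{z>y}-\bar F(y)\}f(z)\,dz}{\int\omega f}.$$
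Its modulus is at most $\epsilon'/(1-\epsilon')\le2\epsilon$. ∎

### A.3 Lemma 3 and proof

**Lemma 3.** *Let $t>0$ and $s\in(0,1)$.*

*(a) $q_t\ge\tanh(t/2)$. The integral $\int_0^\alpha g_t(u,s)\,du$ is positive for $0<\alpha<1$ and zero for $\alpha=1$.*

*(b) For complex $t'$ with $|t'-t|\le t/3$,*
$$\max\Big\{|q_{t'}(u,s)-1|,\ \frac{|g_{t'}(u,s)|}{\min(s,1-s)}\Big\}\le\frac{40\,e^{-t/100}}{t}\,q_t(u,s).$$

*Proof.* (a) Let $\Pi(y)=\sinh t/(\cosh t-\cos\pi y)$, so that $\Pi\ge\tanh(t/2)$. Then $q_t=\frac12\{\Pi(u-s)+\Pi(u+s)\}$, which gives the first claim.

The integral equals $2\sum_{j\ge1}e^{-jt}\sin(j\pi\alpha)\sin(j\pi s)/(j\pi)^2$. It vanishes at $\alpha=1$ and at $s=0,1$. Its second derivative in $s$ is $\frac12\{\Pi(\alpha+s)-\Pi(\alpha-s)\}$, which is negative for $\alpha,s\in(0,1)$. So the integral is positive there.

(b) For real $y$ we have $|t'\pm iy|\ge\frac23|t\pm iy|$, and also $|t'|\le\frac43t$. The second series in (2.3) therefore gives $|q_{t'}|\le3q_t$.

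If $y$ and $y_0$ lie in an interval of length $r\le\pi/2$, then
$$\frac{t^2+y_0^2}{t^2+y^2}\le2+\frac{2r^2}{t^2+y^2}.$$
The average of the right side over the interval is at most $2+\pi^2/t$. Apply this to each term of the same series. The average of $q_t(u,\cdot)$ over the shorter of $[0,s]$ and $[s,1]$ is then at most $(2+\pi^2/t)\,q_t(u,s)$.

Since $\int_0^1(q_{t'}-1)\,dv=0$, both quantities in (b) are at most $3(2+\pi^2/t)\,q_t+1$. For $t\le1$, part (a) gives $1\le2.2\,q_t/t$, so this is at most $38\,q_t/t$.

For $t>1$, the first series in (2.3) bounds both quantities by $2/(e^{2t/3}-1)\le9e^{-2t/3}q_t$. In either case (b) follows. ∎

### A.4 Proof of Theorem 2.1

Fix $x_{k+1},\dots,x_p$, and write $\Delta=\Delta_{[k]}$ and $\mathcal D=\mathcal D_{[k]}$. The function $G_u$ vanishes to infinite order where $\tau\to\infty$. Indeed $g_t$ and its derivatives are $O(e^{-t})$, while the derivatives of $\tau$ are bounded by polynomials in $\tau$. In particular $K=1$ when $\tau=\infty$.

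*The bound (2.6).* Let $\tau<\infty$. In (2.4), each derivative $\partial/\partial z_i$ acts either on $\bar F(x_i+z_i)$ or through $\tau$ and $\Delta$. Let $J$ be the set of indices of the second kind. Then
$$K-1=\sum_{J\subset[k]}(-1)^{|J|}\prod_{i\in J\setminus\{k\}}\frac{\bar F(x_i)}{f(x_i)}\ \Big(\prod_{i\in J}\frac\partial{\partial z_i}\Big)\Big[\Phi_J\big(\tau(x+z)\big)\frac{\Delta(x+z/2)}{\Delta(x)}\Big]_{z=0},$$
where $\Phi_J(t)=q_t(u,S)-1$ if $k\notin J$, and $\Phi_J(t)=g_t(u,S)/f(x_k)$ if $k\in J$. The term $J=\emptyset$ is $q_\tau(u,S)-1$.

Let $\Sigma$ denote the sum in parentheses in (2.2). Consider complex $z$ with
$$|z_i|\le\varrho:=\frac1{8\Sigma}=\frac{100\,k\,\ell}{\tau}.$$
Each denominator in (2.2) then changes by at most a quarter of its value. Hence
$$|\tau(x+z)-\tau|\le\tau/3,\qquad |\Delta(x+z/2)/\Delta(x)|\le e^{\varrho\Sigma}=e^{1/8}.$$
Since $x_i>m$ for $i<k$, Lemma 2(a) gives $\bar F(x_i)/f(x_i)\le\ell$. It also gives $\min(S,1-S)/f(x_k)\le\ell$. By Cauchy's estimate and Lemma 3(b),
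$$|K-q_\tau|\le e^{1/8}\,\frac{40e^{-\tau/100}}{\tau}\,q_\tau\sum_{J\ne\emptyset}\Big(\frac{\tau}{100k}\Big)^{|J|}
\le40e^{1/8}\,\frac{1-e^{-\tau/100}}\tau\,q_\tau\le\frac{q_\tau}2 .$$
This is (2.6). Lemma 3(a) gives $\int_0^1G_u\,du=0$, so $\int_0^1K\,du=1$.

*Parts (a) and (b).* The conditional density of $(x_1,\dots,x_k)$ is proportional to $\Delta\,h_B\prod_{i\le k}f(x_i)$.

We check that (A.3) applies to $G_u$. The condition at $x_k=b$ holds because $g_t(u,1)=0$. The Cauchy estimate above bounds the mixed derivatives of $G_u$ by a constant times $(1+q_\tau)\prod_{i\le k}f(x_i)$, and $q_\tau\le1+2/\tau=O(1+x_1)$. Therefore
$$\mathbb P(\mathbb T_k\le\alpha\mid x_{k+1},\dots,x_p)-\alpha=\frac{\int\Delta\,\big(\int_0^\alpha G_u\,du\big)\,\mathcal Dh_B\ dx_1\cdots dx_k}{\int\Delta\,h_B\prod_{i\le k}f(x_i)\ dx_1\cdots dx_k}.$$
By Lemma 3(a), the inner integral is positive where $x_{k-1}>m$ and zero elsewhere. Both (a) and (b) now follow from Lemma 1(a).

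*Part (c).* We may assume $\delta>\tau$. Reflection into $[0,1]$ is 1-Lipschitz, so (2.6) and the Cauchy tail bound give
$$\mathbb P(|\mathbb T_k-S|>\delta/2\mid Y)\le\frac32\cdot\frac{4\tau}{\pi^2\delta}\le\frac\tau\delta .$$
Apply Lemma 2(c) with $\omega(z)=\prod_{i<k}(x_i-z)_+/(x_i-m)$ and $\epsilon=k\ell/(x_{k-1}-m)\le\tau/800$. In view of (2.1), this gives
$$|\mathbb S_{k,0}-S|\le\tau/200<\delta/2.\tag{A.4}$$
Part (c) follows. ∎

### A.5 Lemma 4 and proof

The next lemma shows that singular values repel each other, whatever the signal. For $r\le p$, let $\mathcal N_r(\delta)$ be the number of pairs $j<l\le r$ with $d_j-d_l<\delta$.

**Lemma 4.** *For every $B$ and all $\delta,R>0$:*

*(a) $\mathbb E\,\mathcal N_p(\delta)\le\delta^2\{p^2+Np\ \mathbb E\operatorname{tr}(Y^TY)^{-1}\}$;*

*(b) $\mathbb P\big(\mathcal N_r(\delta)>0,\ d_r-d_{r+1}\ge2R\big)\le r^2\delta^2(1+2N/R^2)+r\delta/R$.*

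*Proof.* We work in the coordinates $d$. Let $\phi(y)=y/\max(y^2,\delta^2)$. Define a vector field by $v_j=\sum_{l\le r,\,l\ne j}\phi(d_j-d_l)$ for $j\le r$, and $v_j=0$ for $j>r$.

For $j\le r$, the derivative of the log density in $d_j$ is
$$\sum_{l\le r,\,l\ne j}\frac1{d_j-d_l}+\frac{\partial\log h_B}{\partial d_j}+\beta_j,\qquad
\beta_j=-d_j+\frac{N-p}{d_j}+\sum_{l\ne j}\frac1{d_j+d_l}+\sum_{l>r}\frac1{d_j-d_l}.$$
We take the inner product of $v$ with each of these three parts.

The first part gives $\sum_{j\ne l}\phi(d_j-d_l)/(d_j-d_l)$, plus one term for each triple of indices. A triple with consecutive gaps $y,y'$ contributes
$$\frac{(y+y')^2\phi(y+y')-y^2\phi(y)-y'^2\phi(y')}{yy'(y+y')}.$$
This is nonnegative because $y\phi(y)$ is nondecreasing for $y>0$. Also $\phi'(y)+\phi(y)/y=2\delta^{-2}1_{|y|<\delta}$. So the first part and $\operatorname{div}v$ together contribute at least $4\delta^{-2}\mathcal N_r(\delta)$.

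The second part gives $\sum_{j<l\le r}\phi(d_j-d_l)(\partial_{d_j}-\partial_{d_l})\log h_B$. This is nonnegative because $h_B$ is symmetric and convex in $d$.

The third part gives $\sum_{j<l\le r}\phi(d_j-d_l)(\beta_j-\beta_l)$. Since $|\phi(y)|\le1/|y|$, this is at least $-W$, where
$$W=\sum_{j<l\le r}\Big\{1+\frac{2N}{(d_j-d_{r+1})(d_l-d_{r+1})}\Big\}.$$

The density vanishes on the boundary of the ordered region. For bounded Lipschitz $\psi\ge0$, integration by parts therefore yields
$$4\delta^{-2}\,\mathbb E[\psi\,\mathcal N_r(\delta)]\le\mathbb E[\psi W]+\mathbb E|v\cdot\nabla\psi| .$$
For (a), take $r=p$ and $\psi=1$, and use $(\sum_jd_j^{-1})^2\le p\operatorname{tr}(Y^TY)^{-1}$. For (b), take $\psi=\min\{1,((d_r-d_{r+1})/R-1)_+\}$ and use $|v_r|\le r/\delta$. ∎

### A.6 Proof of Theorem 2.2

We may assume $\epsilon<1/6$. Let $\mu_N$ be the Marchenko–Pastur law with ratio $p/N$. Its edges are $e_\pm=(1\pm\sqrt{p/N})^2$. We use two published results.

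First, by Benaych-Georges and Nadakuditi (2012) and Weyl's inequality, for each fixed $i$,
$$x_i/N\ \to\ (1+\sqrt\gamma\,\bar\theta_i^2)(1+\sqrt\gamma/\bar\theta_i^2)\quad\text{in probability},\qquad\bar\theta_i=\max(\theta_i,1).\tag{A.5}$$

Second, for every $\epsilon'>0$, with probability tending to one,
$$\sup_y\big|\#\{j>k:x_j>y\}-p\,\mu_N((y/N,\infty))\big|\le N^{\epsilon'}.\tag{A.6}$$
For the full spectrum of pure noise this is eigenvalue rigidity (Pillai and Yin, 2014, Theorem 3.3). Adding $B$ and omitting $k$ eigenvalues changes each count by a bounded amount.

*The scale $\ell$.* Put $L=N^{1/3+\epsilon}$, and suppose (A.6) holds with $\epsilon'=\epsilon$. The measure $p\mu_N$ gives mass of order $N^{3\epsilon/2}$ to $(e_+-L/(2N),\infty)$. Hence $b\ge Ne_+-L/2$ for large $N$.

The point $z=b+L$ thus lies at least $L/2$ to the right of both $b$ and $Ne_+$. Writing $1/(z-x)=\int_{-\infty}^x(z-y)^{-2}dy$, we obtain from (A.6) that
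$$\Big|\sum_{j>k}\frac1{z-x_j}-p\int\frac{\mu_N(dy)}{z-Ny}\Big|\le\frac{2N^\epsilon}L .$$
Insert the formula for the Stieltjes transform of $\mu_N$. For some $c>0$ and all large $N$,
$$\lambda(b+L)\ge\frac{\sqrt{(z-Ne_-)(z-Ne_+)}}{2z}-\frac{2N^\epsilon}L\ge\frac{cN^{3\epsilon/2}-2N^\epsilon}{L}\ge\frac2L.\tag{A.7}$$
Lemma 2(b) now gives $\ell\le4L$ and $m\le b+2L$.

*The gaps.* Let $r$ be the number of indices with $\theta_i>1$. By (A.5), $d_r-d_{r+1}\ge c'\sqrt N$ with probability tending to one, for some $c'>0$. Lemma 4(b) with $R=c'\sqrt N/2$ then shows that $1/(d_i-d_{i+1})=O_P(1)$ for $i\le r$. Therefore
$$1/(x_i-x_{i+1})=O_P(N^{-1/2}),\qquad i\le r.\tag{A.8}$$

*Part (a).* Here $r\ge k-1$. Since $x_{k-1}-m\ge x_{k-1}-x_k-2L$ and $L=o(\sqrt N)$, we obtain $\tau=O_P(L/\sqrt N)$. If $\theta_1>\dots>\theta_k$, then by (A.5) all denominators in (2.2) are of order $N$, so $\tau=O_P(L/N)$. Theorem 2.1(c) gives both rates.

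*Part (b).* Here $r\ge k$, so (A.8) gives $(x_k-b)/L\to\infty$ in probability. Lemma 2(b) gives $S\to0$, and this argument also applies when $k=1$. For $k\ge2$, part (a) and (A.4) complete the proof. ∎

### A.7 Proof of Theorem 4.1

Call $1,\dots,k$ the *leading* indices and the elements of $J_1\cup\dots\cup J_k$ the *bulk* indices. Write $X\preceq X'$ if $|X|\le C(\log N)^CX'$ with $C=C(k,\gamma_0)$. We take $N$ large enough that $n\ge k$ and $1/\eta\ge2L$.

**Step 1: positivity.** We show that, uniformly in $u$ and $x$,
$$\hat K(u\mid x)-\{1-\chi+\chi\,q_t(u,S)\}\preceq L\eta=N^{-0.05}.\tag{A.9}$$
It suffices to consider $x$ in the support of $\chi$.

By (C3), each bulk variable is at distance at least $N/\log N$ from $0$, from $[b,\infty)$, and from the variables of the other blocks. With indices ranging over $j,l>k$, we have
$$\sum_j\Big(\sum_{l\ne j}\frac1{x_j-x_l}\Big)^2=M,\qquad \sum_j|\partial_jM|\le4M^{3/2},\qquad n\sum_j|\partial_j\bar\xi_i|\le2M+\sum_{j\in J_i}\frac a{x_j^2}.$$
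The first identity holds because the three cross terms of each triple cancel. Write $\operatorname{av}$ for an average over $j$ in any one block. Using only (C3) and (C4), we obtain
$$\operatorname{av}|\xi_j|\preceq1,\qquad \operatorname{av}|\partial_jM|/N\preceq N^{-1/2},\qquad \operatorname{av}|\partial_j\bar\xi_i|\preceq N^{-1}.\tag{A.10}$$
Thus $\varepsilon_j:=N^{-1}+|\partial_jM|/N+\sum_i|\partial_j\bar\xi_i|/\eta$ satisfies $\operatorname{av}\varepsilon_j\preceq\eta$.

The mixed derivatives of $\log\rho_0$, $M/N$ and $\bar\xi_i/\eta$ in two different blocks are $\preceq N^{-2}$. Those in three different blocks vanish. The quantity (C2) has bulk derivatives $\preceq L/N^2$ and no mixed ones. The quantities (C3) involve neither leading nor bulk variables.

Next write $\Theta_u=\chi\,\rho_0\,\Delta_{[k]}\Psi$, where
$$\Psi=Z^kg_t(u,S)\prod_{i<k}\bar F(x_i),\qquad Z=\int_b^\infty w .$$
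Note that $\rho=\rho_0\Delta_{[k]}\prod_{i\le k}w(x_i)$.

A bulk derivative multiplies $w(z)$ by $-1/(z-x_j)\preceq1/N$. So if $X$ is any of $Z$, $f(x_i)$, $\bar F(x_i)$ or $1-S$, and $R$ is a set of at most $k$ bulk indices, then $\partial_RX\preceq N^{-|R|}X$. The $s$-derivatives of $g_t$ of bounded order are $\preceq1$, and $g_t(u,S)\preceq\min(S,1-S)$. By (C1), (C2) and Lemma 2(b), we have $\ell\le4L$ and $x_{k-1}\ge m$. Lemma 2(a) therefore gives, for $T\subset[k]$,
$$\partial_T\partial_R\Psi\preceq L^{k-|T|}N^{-|R|}\prod_{i\le k}w(x_i).\tag{A.11}$$

For $I=I(A,\mathbf j)$, definition (2.4) gives
$$\mathcal D_I^*\Theta_u=(-1)^k\Big(\prod_{i\in I}\frac\partial{\partial z_i}\Big)\Big[\Theta_u(x+z)\prod_{\{i,i'\}\subset I}\frac{x_i-x_{i'}+(z_i-z_{i'})/2}{x_i-x_{i'}+z_i-z_{i'}}\Big]_{z=0}.$$
Call the fractions *pair factors*. They equal $1$ at $z=0$. Write $\rho_0=\exp(\log\rho_0)$, expand by the product and chain rules, and divide by $\rho$. The number of resulting terms depends only on $k$. By (A.11) and the preceding bounds, each term is $\preceq L^k$ times a product of one cost for each of the $k$ derivatives:

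- A leading derivative costs $1/L$ if it acts on $\Psi$, and $\eta$ otherwise.
- A bulk derivative $\partial_j$ either produces the factor $\xi_j$ or costs $\varepsilon_j$.
- Any derivative acting on a pair factor that contains a bulk index costs only $1/N$.

Now average a given term over $\mathbf j$. Suppose it contains a factor $\xi_{j_i}$. There are two cases.

If no differentiated pair factor contains $j_i$, the rest of the term does not depend on the choice of $j_i$. Averaging over $j_i$ then gives exactly $\bar\xi_i$, which is $\preceq\eta$ by (C5). We perform these averages first, and take absolute values afterwards.

Otherwise some other derivative acts on a pair factor containing $j_i$. By (A.10), the two derivatives together cost $\preceq1/N\le\eta^2$ on average. Different indices $j_i$ are matched in this way with different derivatives, since a derivative acts on only one factor.

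Thus, after averaging, every derivative costs at most $\eta$, except for leading derivatives acting on $\Psi$. The only term in which all $k$ derivatives are of the latter kind has $A=\emptyset$, and it equals $\chi\,\{q_t(u,S)-1\}$. Every other term is $\preceq L\eta$. This proves (A.9).

The expression in braces in (A.9) is at least $\tanh(t/2)$, which is of order $1/\log N$. Hence $\hat K>0$ for $N\ge N_0$. Also $\int_0^1\hat K\,du=1$, because $\int_0^1\Theta_u\,du=0$.

**Step 2: exactness.** Let $\operatorname{rank}(B')<k$ and $v\le0$. By Lemma 1(c),
$$\sum_A(-1)^{|A|}\mathcal D_{I(A,\mathbf j)}\big(e^{v\sum x_l}h_{B'}\big)=e^{v\sum x_l}\sum_{|I'|\le k}v^{k-|I'|}\,\mathcal D_{I'}h_{B'}\sum_{A:\,I(A,\mathbf j)\supset I'}(-1)^{|A|}.$$
If $|I'|<k$, then $I'$ misses some pair $\{i,j_i\}$. Switching the membership of $i$ in $A$ shows that the inner sum vanishes. If $|I'|=k$, then $\mathcal D_{I'}h_{B'}=0$ by Lemma 1(a). So the whole expression is zero.

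The cutoffs (C1), (C3) and (C4), the identity $g_t(u,1)=0$, and (A.11) justify the use of (A.3). Hence
$$\int(\hat K-1)\,\rho\,h_{B'}\,e^{v\sum x_l}\,dx=0\qquad\text{for all }v\le0 .$$
The function $\hat K$ is bounded and continuous. So the integral of $(\hat K-1)\rho h_{B'}$ over the slice $\sum x_l=s$ is continuous in $s$. By uniqueness of Laplace transforms, it vanishes for every $s>0$.

Now let $\sigma$ be arbitrary and $\operatorname{rank}(B)<k$. Given $\hat\sigma$, the vector $\hat x$ lies on the slice $s=Np$. By (A.1), its density there is proportional to $\rho\,h_{B'}$ with $B'=\hat\sigma B/\sigma^2$. Thus $\mathbb E[\hat K(u\mid\hat x)\mid\hat\sigma]=1$ for every $u$, which proves (a).

**Step 3: asymptotics.** Take $\sigma=1$, and assume (R) with $\theta_{k-1}>1$. Constants may now depend on the limits in (R). Since $\|B\|_F^2=O(N)$, we have $\hat\sigma^2=1+O_P(1/N)$. We claim that $\chi(\hat x)=1$ with probability tending to one.

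*Factors (C1)–(C3).* The bound (A.6) also holds for $\hat x$, because the rescaling changes $p\mu_N((y/N,\infty))$ by $O_P(1)$, uniformly in $y$. It gives (C3), since $\mu_N$ has a bounded density. It gives (C2) through (A.7), with $\epsilon=1/60$. The factor (C1) follows from (A.8).

*Factor (C4).* Projecting out the column space of $B$ shows that $Y^TY$ dominates a central Wishart matrix with $N-\kappa$ degrees of freedom. So
$$\mathbb E\operatorname{tr}(Y^TY)^{-1}\le p/(N-\kappa-p-1)=O(1),$$
and $d_p^2\ge cN$ with probability tending to one (Silverstein, 1985).

Lemma 4(a) now gives $\mathbb E\,\mathcal N_p(\delta)\le CN^2\delta^2$. With probability tending to one, no gap $d_j-d_l$ is below $N^{-2}$. Summing over dyadic $\delta$ between $N^{-2}$ and $1$ gives $\sum_{j\ne l}(d_j-d_l)^{-2}=O_P(N^2\log N)$. Since $|x_j-x_l|\ge2d_p|d_j-d_l|$, we obtain $M=O_P(N\log N)$, both at $x$ and at $\hat x$.

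*Factor (C5).* Let $\chi_0$ be the product of the factors (C3) and (C4), and let $V=n^{-1}\sum_{j\in J_i}\partial_j$. By (A.1), $\sum_j|\partial\log h_B/\partial d_j|$ is at most the nuclear norm of $B$, which is $O(\sqrt N)$. On the support of $\chi_0$ it follows that $V\log(\rho h_B)-\bar\xi_i\preceq1/N$.

Integration by parts gives $\mathbb E[V\psi+\psi\,V\log(\rho h_B)]=0$ for $\psi=\chi_0\arctan(\sqrt N\,\bar\xi_i)$. By (A.10), $V\psi\preceq N^{-1/2}$. Therefore
$$\mathbb E\big[\chi_0\,\bar\xi_i\arctan(\sqrt N\,\bar\xi_i)\big]\preceq N^{-1/2}.$$
The integrand is nonnegative, and $\chi_0(x)=1$ with probability tending to one. So Markov's inequality gives $\bar\xi_i(x)=o_P(\eta)$. Finally, $\bar\xi_i(\hat x)+\frac12=\hat\sigma^2\{\bar\xi_i(x)+\frac12\}$, so $\bar\xi_i(\hat x)=o_P(\eta)$ as well. This proves the claim.

Since $t\to0$, the claim and (A.9) give $\hat{\mathbb T}_k-S(\hat x)\to0$ in probability. By a change of variables, $S(\hat x)$ is the survival function at $x_k$ of the density proportional to
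$$f(z)\exp\{(1-\hat\sigma^{-2})(z-m)/2\}.$$
Lemma 2(c) gives $S(\hat x)-S(x)=O_P(\ell/N)=o_P(1)$. By (A.4) and Section A.6, $S(x)-\mathbb S_{k,0}\to0$ in probability, and $S(x)\to0$ in probability when $\theta_k>1$. This proves (b). ∎

### A.8 Proof of Proposition 4.2

Let $Q$ be an orthogonal projection of rank $p-1$ in $\mathbb R^p$, and let $G$ be a standard Gaussian $N\times p$ matrix. Let $\beta(u,v)$ be the rejection probability when the rows of $Y$ are independent $N(0,\,uQ+v(I-Q))$. This is an exponential family, so $\beta$ is real analytic on $(0,\infty)^2$.

For $v>u$ the law of $Y$ is a mixture of null laws, with $\sigma^2=u$ and the rank-one signal $B=\sqrt{v-u}\,G(I-Q)$. Hence $\beta=\alpha$ on that open set, and so everywhere.

For $u>v=\sigma^2$, $\beta(u,v)$ is the average power over the signals $B=\sqrt{u-v}\,GQ$, which have rank $p-1$. The power cannot exceed $\alpha$ at all of them. ∎
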